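\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{result}{Result}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}[1]{W^{[#1]}}
\newcommand{\dl}[1]{\delta^{[#1]}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Almost Sure Convergence of Dropout Algorithms\\ without Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Senen-Cerda and Sanders proved that dropout algorithms converge almost surely if the weights are projected onto a compact set after every step. We prove that dropout can keep the weights bounded by itself. The result holds for feedforward networks of any depth and width, with biases and skip connections, whose activation function is positively homogeneous and vanishes only at the origin. Leaky ReLU is an example. ReLU is also covered when the filters can change sign, as in Gaussian dropout. Almost sure convergence follows without projection, weight decay, or any assumption on the trajectory.

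We then prove a converse. Consider Bernoulli Dropout with a nonlinear activation from a class that includes ReLU, sigmoid, softplus, GELU and the polynomials. For small step sizes, the weights stay bounded on all networks and finite data sets if and only if the activation is of the above kind and the dropout probability is positive. In all other cases, there is an example in which the weights tend to infinity with probability close to one.
\end{abstract}

\section{Introduction}

\emph{Dropout} \citep{hinton} regularizes a neural network (NN) by deleting a random set of nodes at each step of stochastic gradient descent (SGD). \emph{Dropconnect} \citep{wan} deletes edges instead, and Gaussian dropout \citep{srivastava} multiplies by Gaussian variables. Each of these algorithms is SGD on a risk averaged over the random filters.

\citet[Proposition ``dropout converges'', Section~3.1]{scs} gave a general convergence guarantee for such algorithms. They assume a $C^2$ activation with polynomially bounded derivatives, and they project the weights onto a compact convex set $\mathcal H$. The iterates then converge almost surely to a limit set of a projected differential equation. With more smoothness and a condition on the boundary of $\mathcal H$, they converge to a connected set of stationary points.\footnote{The statement there speaks of a unique point. Its proof applies a theorem of \citet{ky} that gives a unique connected stationary set, and we read it in that sense.}

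Dropout is usually run without projection, and the guarantee then applies only if the iterates happen to be bounded. The standard proof of boundedness needs a coercive risk. That proof is unavailable here: for a homogeneous activation, the risk is constant along unbounded curves obtained by rescaling a node. In this paper we determine when the projection can be removed.

\subsection{Dropout and SGD}

Let $\Psi_W$ be a NN with weights $W$, let $(X,Y)$ be a random input--output pair, and let $F$ be a random array of filters. The dropout risk is
\[
\D(W)=\E\norm{\Psi_{F\odot W}(X)-Y}^2 .
\]
Starting from a deterministic $\W0$, we study the unprojected iteration
\begin{equation}\label{eq:sgd}
\W t=\W{t-1}-\alpha_t\Delta^{[t]},\qquad t\ge1,
\end{equation}
where $\Delta^{[t]}$ is computed by backpropagation at $\W{t-1}$ from a fresh copy of $(F,X,Y)$.

\subsection{Summary of results}

We call an activation function \emph{homogeneous} if, for some $k\ge1$ and $(a,b)\ne(0,0)$,
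\begin{equation}\label{eq:sigma}
\sigma(z)=az^k\quad(z\ge0),\qquad \sigma(z)=b|z|^k\quad(z\le0).
\end{equation}
We call it \emph{two-sided} if also $ab\neq0$. Leaky ReLU, the absolute value and the monomials are two-sided. ReLU is homogeneous but not two-sided.

\begin{result}[Informal statement of Proposition~\ref{prop:main}]
Let $\sigma$ be two-sided, or let $\sigma$ be homogeneous and the filters take both signs. For bounded data and filters and small step sizes, such as $\alpha_t=\alpha/t$, the iterates \eqref{eq:sgd} of Dropout and Dropconnect are almost surely bounded. On a finite data set with finitely valued filters, they converge to a connected set of stationary points of $\D$. Boundedness extends to unbounded data and all Robbins--Monro step sizes under a damping rule that almost surely shortens only finitely many steps.
\end{result}

This result concerns fewer activations and filters than the projected theorem. Our second result shows that such a restriction is unavoidable.

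\begin{result}[Informal statement of Proposition~\ref{prop:converse}]
Let $\sigma$ be a nonlinear activation in the class of Definition~\ref{def:regular}, and keep each hidden node with probability $p\in(0,1]$. Then \eqref{eq:sgd} with small steps is bounded on all networks and finite data sets if and only if $\sigma$ is two-sided and $p<1$.
\end{result}

Thus SGD on a leaky ReLU network can diverge, and any positive dropout probability prevents this. For ReLU, no Bernoulli dropout probability does.

\subsection{Literature overview}

Rates of convergence for dropout are known for shallow ReLU classifiers under a margin condition \citep{ma20} and, near minima, for shallow linear networks \citep{scs2}. \citet{devlin} study how percolation slows the training of very deep networks.

General results on SGD now cover nonsmooth networks \citep{ddkl,bp} and give convergence to a single point under \L ojasiewicz inequalities \citep{tadic,dk}. They hold on the event that the iterates are bounded. \citet{qiu} weaken this to the event that the iterates do not tend to infinity. The closest stability theorem that we know is due to \citet{nbrt}. They prove almost sure boundedness for deep \emph{linear} networks with an added coercive penalty on the weights. Our contribution is boundedness for deep nonlinear networks with no such penalty. We pass from boundedness to convergence by the known results.

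Our proof uses two earlier ideas. The first is the conservation of nodewise balance in homogeneous networks, and its approximate conservation by gradient steps \citep{dhl}. \citet{scs} use related quantities for linear arborescences. The second is the path norm, together with normalization by node rescaling \citep{nts}. The dropout penalty has been related to path norms for linear networks \citep{mav,ma19} and for one hidden ReLU layer \citep{abms}. Its invariance under rescaling in deep networks was studied by \citet{hl}.

Without dropout, it is known that the risk may fail to attain its infimum \citep{lmq} and that gradient methods may diverge for this reason \citep{gjl,kgdj}. Our counterexamples use the same mechanism. We need them for every activation in a class, for the stochastic iteration, and for ReLU in the presence of dropout.

\section*{A word on notation}

Norms are Euclidean, and $\odot$ is the componentwise product. Random sequences are indexed by square brackets. We write $\dl t=\W t-\W{t-1}$, and $\F_t$ is the $\sigma$-algebra generated by the first $t$ samples. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the network, $\sigma$ and the law of $(F,X,Y)$. The value of $C$ may change from line to line.

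\section{Model}

\subsection{Neural networks, and their structure}

A network is a finite directed graph in which each node $v$ has a layer $l(v)\in\{0,\dots,L\}$, where $L\ge2$, and each edge $(u,v)$ satisfies $l(u)<l(v)$. Nodes in layer $0$ are \emph{inputs}, nodes in layer $L$ are \emph{outputs}, and the others are \emph{hidden}. Edges may skip layers. A bias is an edge from a constant input.

Each edge has its own weight $W_{uv}$ and a filter $F_{uv}$. Set $A_u=X_u$ at the inputs and
\[
Z_v=\sum_uF_{uv}W_{uv}A_u\quad(v\text{ not an input}),\qquad A_v=\sigma(Z_v)\quad(v\text{ hidden}).
\]
The output $\Psi=\Psi_{F\odot W}(X)$ is the vector of the $Z_v$ in layer $L$. For $\sigma$ as in \eqref{eq:sigma}, define
\[
N_v=\sum_{j=0}^{l(v)-1}k^j,\qquad N=\sum_{j=0}^{L-1}k^j .
\]
Thus $N_v=0$ at the inputs, and $N=L$ for ReLU and leaky ReLU.

\subsection{Backpropagation, and SGD}

The loss is $\ell=\norm{\Psi-Y}^2$. Backpropagation sets $R_v=2(Z_v-Y_v)$ at the outputs and
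\begin{equation}\label{eq:backprop}
R_u=\sigma'(Z_u)\sum_vF_{uv}W_{uv}R_v\quad(u\text{ hidden}),\qquad \Delta_{uv}=F_{uv}A_uR_v .
\end{equation}
If $\sigma$ has a kink at $0$, then $\sigma'(0)$ is any fixed number.

\subsection{Dropout algorithms, and their risk functions}

Let $\xi$ be a real random variable. The edges leaving hidden nodes are filtered by independent copies of $\xi$. \emph{Dropconnect} uses one copy per edge. \emph{Dropout} uses one copy per node, shared by its outgoing edges. The classical choice is $\xi\sim\mathrm{Bernoulli}(p)$. The filters on edges leaving inputs are independent of the other filters and are otherwise arbitrary. For instance, they may all equal $1$.

Put $g(W)=\E\Delta$, and let $\G(W)$ be the convex hull of all limits of $g(W')$ along sequences $W'\to W$. We call $W$ \emph{stationary} if $0\in\G(W)$. For a continuously differentiable homogeneous $\sigma$, and under (H2) below, $\G(W)=\{\nabla\D(W)\}$. In the presence of kinks this is stationarity for backpropagation, as in \citet{bp}.

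\section{Convergence of unprojected dropout algorithms}

\subsection{Almost sure convergence}

We make the following assumptions.
\begin{itemize}
\item[(H1)] $\sigma$ is homogeneous.
\item[(H2)] $\E[(1+\norm Y^2)\norm X^n]<\infty$ and $\E\norm F^n<\infty$ for every $n\ge0$.
\item[(H3)] The samples are independent copies of $(F,X,Y)$, and $F$ is independent of $(X,Y)$.
\item[(H4)] $\alpha_t>0$, $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$.
\item[(H5)] The support of $\xi$ contains $0$ and a nonzero point. If $\sigma$ is not two-sided, then this support contains points of both signs, and edges leaving inputs are filtered by the same rule as the other edges.
\end{itemize}

\begin{proposition}\label{prop:main}
Assume (H1)--(H5). There are constants $c,C>0$ such that the following hold for every $\W0$.
\begin{itemize}
\item[(a)] Suppose that $(F,X,Y)$ is bounded, that $\alpha_t$ is nonincreasing, and that
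\begin{equation}\label{eq:step}
\alpha_t\Bigl(1+\norm{\W0}^2+\sum_{j\le t}\alpha_j\Bigr)^{N-1}\le c\qquad\text{for all }t\ge1.
\end{equation}
Then the iterates \eqref{eq:sgd} are almost surely bounded.
\item[(b)] Without these extra conditions, the iterates \eqref{eq:sgd} satisfy
\[
\Prob\Bigl[\sup_t\norm{\W t}>C(1+\norm{\W0})\Bigr]\le C(1+\norm{\W0})^{4N-4}\sum_t\alpha_t^2 .
\]
\item[(c)] Choose numbers $1\le r_t\to\infty$ with $\sum_t\alpha_t^2r_t^{4N-4}<\infty$, as (H4) always permits. Replace $\alpha_t$ in \eqref{eq:sgd} by
\begin{equation}\label{eq:damp}
\eta_t=\alpha_t\min\bigl\{1,(r_t/\norm{\W{t-1}})^{2N-2}\bigr\}.
\end{equation}
Then almost surely the iterates are bounded and $\eta_t=\alpha_t$ for all large $t$.
\end{itemize}
Moreover, the following hold almost surely in cases (a) and (c), and almost surely on the event of boundedness in case (b).
\begin{itemize}
\item[(i)] The limit points of $\W t$ form a compact, connected, internally chain transitive set of $\dot W\in-\G(W)$.
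\item[(ii)] If $k\ge2$, or $\sigma$ is linear, or $(F,X,Y)$ has finite support, then $\D(\W t)$ converges and every limit point is stationary.
\item[(iii)] Suppose that $k\ge2$ or $\sigma$ is linear, that $\D$ is semialgebraic, that $\E\norm Y^4<\infty$, and that $\alpha_t=\alpha t^{-\gamma}$ with $2/3<\gamma\le1$. Then $\W t$ converges to a single zero of $\nabla\D$.
\end{itemize}
\end{proposition}

\subsection{Discussion}

Take $\alpha_t=\alpha t^{-\gamma}$ with $1-1/N\le\gamma\le1$ and $\gamma>1/2$. Since $\sum_{j\le t}\alpha_j\le N\alpha t^{1/N}$, condition \eqref{eq:step} holds whenever $\alpha(1+\norm{\W0}^2+N\alpha)^{N-1}\le c$. Parts (a) and (ii) then apply to ordinary Dropout on any leaky ReLU network and any finite data set. The risk in (iii) is semialgebraic if $\sigma$ is a monomial, or if $k$ is rational and $(F,X,Y)$ has finite support.

Parts (b) and (c) keep the moment and step size assumptions of \citet{scs}. By (b), their projection is never used, except with probability $O(\sum_t\alpha_t^2)$, once $\mathcal H$ contains the ball of radius $C(1+\norm{\W0})$ about the origin. Neither their boundary condition nor their high order smoothness condition is needed. Gaussian filters satisfy (H2) and (H5), so (b), (c) and (i) cover deep ReLU networks with Gaussian dropout on the input and hidden nodes.

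Some control of the early steps is necessary for an almost sure statement. Consider one linear hidden node with $X=1$, $Y=0$, $\alpha_t=1/t$, and both weights equal to $w=2$ initially. Whenever the node is kept, $w$ becomes $w(1-2w^2/t)$. With positive probability it is kept at least once in each time interval $[2^i,2^{i+1})$. By induction $|w|$ then at least doubles in each interval.

Rule \eqref{eq:damp} prevents this overshooting. Like expanding truncations \citep{chen}, it acts finitely often, but it never moves the weights back. The confinement comes from dropout.

\subsection{Sketch of the proof}

Dropout occasionally isolates a single path, so large paths cannot hide by cancelling one another. Balance is nearly conserved, so large weights produce a large path. Together these facts push large weights inward. The four lemmas below, which assume (H1)--(H5), make this precise. They are proved in Appendix~\ref{app:lemmas}, and Proposition~\ref{prop:main} is deduced in Appendix~\ref{app:main}.

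For a node $v$ that is not an input, let $U_v=(W_{uv})_u$ and $\Xi_v=(F_{uv}X_u)_u$, where $u$ ranges over the inputs joined to $v$. Let $\bar U_v$ be the orthogonal projection of $U_v$ onto the span of the support of $\Xi_v$. Define
\begin{gather*}
C_v(W)=\sum_uW_{uv}^2-k\sum_wW_{vw}^2,\qquad
\B(W)=\sum_{v\text{ hidden}}|C_v(W)|+\sum_{l(v)\ge1}\norm{U_v-\bar U_v}^2,\\
V(W)=\sum_{(u,v)}(N_v-kN_u)W_{uv}^2 .
\end{gather*}
Every edge has $1\le N_v-kN_u\le N$. Hence
\[
\norm W^2\le V(W)\le N\norm W^2,\qquad \B(W)\le(k+2)\norm W^2 .
\]

\begin{lemma}\label{lem:step}
Let $\delta=-\eta\Delta$ with $\eta\ge0$. Almost surely,
\begin{align}
\B(W+\delta)&\le\B(W)+(k+1)\norm\delta^2,\label{eq:B}\\
V(W+\delta)&=V(W)-4N\eta\ip{\Psi-Y}{\Psi}+V(\delta).\label{eq:V}
\end{align}
There is a polynomial $\Gamma$ in $\norm F$ and $\norm X$ such that
\begin{equation}\label{eq:growth}
\norm\Delta^2\le\Gamma\,\ell\,(1+\norm W^2)^{N-1},\qquad \E\norm\Delta^2\le C(1+\norm W^2)^{2N-1}.
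\end{equation}
\end{lemma}

A \emph{path} is a sequence $(v_0,\dots,v_m)$, $m\ge0$, of non-input nodes joined by edges and ending at an output. Its \emph{weight} is
\[
\norm{\bar U_{v_0}}^{k^m}\prod_{j=1}^m|W_{v_{j-1}v_j}|^{k^{m-j}} .
\]
Let $\Pi(W)$ be the largest weight of a path. The next lemma is the only place where (H5) is used.

\begin{lemma}\label{lem:path}
For all $W$, we have $\Pi(W)^2\le C\,\E\norm{\Psi_{F\odot W}(X)}^2$.
\end{lemma}

\begin{lemma}\label{lem:drift}
There is $K\ge1$ such that $V(W)>K(1+\B(W))$ implies $\E\ip{\Psi-Y}{\Psi}\ge0$.
\end{lemma}

The last lemma says that the weights can grow substantially only through the squared lengths of the steps. It needs no descent inequality for $\D$, which is why kinks cause no difficulty.

\begin{lemma}\label{lem:trap}
There are constants $\Lambda,C$ with the following property. Run \eqref{eq:sgd} with $\F_{t-1}$-measurable step sizes $0\le\eta_t\le\alpha_t$. Fix $s\ge0$ and an $\F_s$-measurable $\rho\ge1+V(\W s)$, and put
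\[
\tau=\inf\{t>s:V(\W t)>\Lambda\rho\},\qquad J=\sum_{s<t\le\tau}\norm{\dl t}^2 .
\]
Then $\Prob[\tau<\infty\mid\F_s]\le C\,\E[J\mid\F_s]/\rho$.
\end{lemma}

\section{Activation functions for which the projection cannot be removed}

\begin{definition}\label{def:regular}
A continuous nonconstant $\sigma:\R\to\R$ is \emph{regular} if its restrictions to $(-\infty,0]$ and $[0,\infty)$ each extend analytically to a neighborhood of that half-line, $\sigma''$ is polynomially bounded on $\R\setminus\{0\}$, and $\sigma$ is definable in an o-minimal expansion of the real field.
\end{definition}

This class contains ReLU, leaky ReLU, ELU, sigmoid, $\tanh$, softplus, SiLU, GELU and the nonconstant polynomials. Definability serves only to exclude infinitely many oscillations.

\begin{proposition}\label{prop:converse}
Let $\sigma$ be regular and not of the form $z\mapsto az$, and let $p\in(0,1]$. Consider \eqref{eq:sgd} with $\alpha_t=\alpha/t$, $\mathrm{Bernoulli}(p)$ Dropout on the hidden nodes, and unfiltered inputs.
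\begin{itemize}
\item[(a)] Suppose that $\sigma$ is two-sided and $p<1$. For every network, finite data set and initialization, the iterates are almost surely bounded when $\alpha$ is small enough.
\item[(b)] In every other case, there are a fully connected network without biases and with $L\le3$, a data set of at most five points, and a nonempty open set of initializations, from each of which
\[
\Prob\bigl[\norm{\W t}\to\infty\bigr]\ge1-O(\alpha)\qquad\text{as }\alpha\downarrow0 .
\]
\end{itemize}
\end{proposition}

Part (a) is contained in Proposition~\ref{prop:main}(a). Part (b) is proved in Appendix~\ref{app:converse} by confining the iterates to a closed set without stationary points. The divergence is slow: the norm is $O(\sqrt{\log t})$. In particular, \eqref{eq:damp} with large, polynomially growing $r_t$ would not affect it.

The most delicate case is ReLU with $p<1$. A node with a negative outgoing weight can inhibit another node, and this has no effect when its path is isolated. In our example, one node must become silent on a data point to reduce one error, while it keeps inhibiting on the same point to reduce another. Its inhibitory weight must therefore grow without bound as the risk approaches its infimum in the region.

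\section{Conclusion}

For two-sided homogeneous activations, dropout algorithms converge almost surely without projection, at any depth. For Bernoulli Dropout these are the only regular nonlinear activations with this property, and they lose it when dropout is switched off.

Two limitations remain. For nonlinear $\sigma$ with $k<2$, we prove convergence to a set rather than a point, and we prove stationarity of that set only for finitely supported distributions. Also, our constants come from compactness arguments, so we do not quantify their dependence on $p$ and on the architecture.

\appendix

\section{Proofs of Lemmas \ref{lem:step}--\ref{lem:trap}}\label{app:lemmas}

\subsection{Conserved quantities -- Proof of Lemma \ref{lem:step}}

We have $z\sigma'(z)=k\sigma(z)$ for all $z$, whatever the value of $\sigma'(0)$. So at a hidden node $v$, \eqref{eq:backprop} gives
\begin{equation}\label{eq:balance}
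\sum_uW_{uv}\Delta_{uv}=Z_vR_v=kA_v\sum_wF_{vw}W_{vw}R_w=k\sum_wW_{vw}\Delta_{vw}.
\end{equation}
Hence $C_v(W+\delta)=C_v(W)+C_v(\delta)$, and $\sum_v|C_v(\delta)|\le(k+1)\norm\delta^2$. The update of $U_v$ is a multiple of $\Xi_v$, so almost surely it leaves $U_v-\bar U_v$ unchanged. This proves \eqref{eq:B}.

In the sum $\sum_{(u,v)}(N_v-kN_u)W_{uv}\Delta_{uv}$, the contribution of each hidden node vanishes by \eqref{eq:balance}, and the inputs have $N_u=0$. What remains is $N\sum_{l(v)=L}Z_vR_v=2N\ip{\Psi-Y}{\Psi}$. This proves \eqref{eq:V}.

Let $r=(1+\norm W^2)^{1/2}$, and let $\lesssim$ hide a factor bounded by a polynomial in $\norm F$ and $\norm X$. Each edge satisfies $N_v\ge1+kN_u$. Forward induction gives $|Z_v|\lesssim r^{N_v}$ and $|A_v|\lesssim r^{kN_v}$, and so $|\sigma'(Z_v)|\lesssim r^{(k-1)N_v}$. Backward induction then gives $|R_v|\lesssim\sqrt\ell\,r^{N-N_v}$. Therefore $|\Delta_{uv}|\lesssim\sqrt\ell\,r^{N-1}$. Finally $\ell\lesssim\norm Y^2+r^{2N}$, so (H2) and (H3) give the second bound in \eqref{eq:growth}. \qed

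\subsection{Isolating a path -- Proof of Lemma \ref{lem:path}}

Write $Q(W)=\E\norm{\Psi_{F\odot W}(X)}^2$. This function is continuous by dominated convergence.

\emph{Step 1: if $\Pi(W)>0$, then $Q(W)>0$.} The output is continuous in $(F,X)$. It therefore suffices to find a point in the support of $(F,X)$ at which $\Psi\ne0$.

Choose a shortest path $(v_0,\dots,v_m)$ of positive weight. By minimality, $\bar U_{v_j}=0$ for $j\ge1$, and every edge $(v_i,v_j)$ with $j>i+1$ has weight zero.

First choose $X$ and the input filters so that $\sigma(\ip{U_{v_0}}{\Xi_{v_0}})\ne0$. Since $\bar U_{v_0}\ne0$, the inner product is nonzero somewhere on the support. This is enough if $\sigma$ is two-sided. Otherwise, pick a value of $X$ and an input $u$ with $W_{uv_0}X_u\ne0$. By (H5), we can set the other input filter variables to zero and choose the sign of $F_{uv_0}$ as required.

Next set to zero all filter variables of hidden nodes or of edges leaving them, except those used by the $m$ edges of the path. Then
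\[
Z_{v_0}=\ip{U_{v_0}}{\Xi_{v_0}},\qquad Z_{v_j}=F_{v_{j-1}v_j}W_{v_{j-1}v_j}\sigma(Z_{v_{j-1}})\quad(1\le j\le m).
\]
By (H5), the remaining filters can be chosen in turn so that $\sigma(Z_{v_j})\ne0$. In particular $Z_{v_m}\ne0$. By independence, the chosen point lies in the support of $(F,X)$.

\emph{Step 2: normalization.} Suppose that $\Pi(W)>0$, and define recursively
\[
\pi_v=\max\Bigl\{\norm{\bar U_v},\ \max_{u\text{ hidden}}|W_{uv}|\pi_u^k\Bigr\}.
\]
Then $\Pi(W)$ is the maximum of $\pi_v$ over the outputs. Let $\lambda_v=\pi_v$ at hidden nodes and $\lambda_v=\Pi(W)$ at outputs. Define $W'$ by
\[
U'_v=\bar U_v/\lambda_v,\qquad W'_{uv}=W_{uv}\pi_u^k/\lambda_v\quad(u\text{ hidden})
\]
if $\lambda_v>0$. If $\lambda_v=0$, let all weights of $W'$ entering $v$ vanish.

All entries of $W'$ lie in $[-1,1]$. Induction over the layers gives $\pi_v=\lambda_v\pi'_v$ and, almost surely, $Z_v=\lambda_vZ'_v$. Thus $\Pi(W')=1$ and $Q(W)=\Pi(W)^2Q(W')$. By Step~1, $Q$ has a positive minimum on the compact set $\{W':\max|W'_{uv}|\le1,\ \Pi(W')=1\}$. \qed

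\subsection{Inward drift -- Proof of Lemma \ref{lem:drift}}

We use the identity
\begin{equation}\label{eq:polar}
2\ip{\Psi-Y}{\Psi}=\ell+\norm\Psi^2-\norm Y^2 .
\end{equation}
If the lemma fails, there are weights $W^n$ with $V(W^n)>n(1+\B(W^n))$ and $Q(W^n)\le\E\norm Y^2$. Then $\norm{W^n}\to\infty$, while $\Pi(W^n)$ is bounded by Lemma~\ref{lem:path}. Along a subsequence, $W^n/\norm{W^n}$ tends to a unit vector $W^*$.

The function $\B$ is continuous and homogeneous of degree two, so $\B(W^*)=0$. Each path weight is continuous and homogeneous of positive degree, so $\Pi(W^*)=0$.

Since $C_v(W^*)=0$, a hidden node has a nonzero incoming weight if and only if it has a nonzero outgoing weight. Any nonzero edge of $W^*$ thus extends to a chain of nonzero edges from an input to an output. Let $v_0$ be the second node of this chain. As $\B(W^*)=0$, we have $\bar U^*_{v_0}=U^*_{v_0}\ne0$. Hence $\Pi(W^*)>0$, a contradiction. \qed

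\subsection{Confinement -- Proof of Lemma \ref{lem:trap}}

Put $\Lambda_0=(2k+4)K$ and $\Lambda=2\Lambda_0+3N+2$. All probabilities below are conditional on $\F_s$. Let
\[
G^{[t]}=V(\W t)-V(\W{t-1})-V(\dl t),\qquad
M^{[t]}=\sum_{s<j\le t\wedge\tau}\bigl(G^{[j]}-\E[G^{[j]}\mid\F_{j-1}]\bigr).
\]
For $s<t\le\tau$, the Cauchy--Schwarz inequality for the quadratic form $V$ gives $(G^{[t]})^2\le4N\Lambda\rho\norm{\dl t}^2$. By Markov's and Doob's inequalities, the event
\[
\Bigl\{J\le\rho,\ \sup_t|M^{[t]}|\le\rho\Bigr\}
\]
fails with probability at most $(1+4N\Lambda)\E[J\mid\F_s]/\rho$. We show that $\tau=\infty$ on this event.

Suppose that $\tau<\infty$. By \eqref{eq:B}, $1+\B(\W t)\le(2k+4)\rho$ for $s\le t\le\tau$. Let $t_0$ be the last time in $[s,\tau)$ with $V(\W{t_0})\le\Lambda_0\rho$. Then
\[
V(\W{t_0+1})\le2V(\W{t_0})+2V(\dl{t_0+1})\le(2\Lambda_0+2N)\rho .
\]
For $t_0+1<t\le\tau$, Lemma~\ref{lem:drift} applies to $\W{t-1}$, so $\E[G^{[t]}\mid\F_{t-1}]\le0$ by \eqref{eq:V}. Summing over these $t$ gives
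\[
V(\W\tau)\le V(\W{t_0+1})+M^{[\tau]}-M^{[t_0+1]}+NJ\le\Lambda\rho .
\]
This contradicts the definition of $\tau$. \qed

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

\subsection{Boundedness of the iterates}

\emph{Part (a).} Let $\bar\Gamma$ and $\bar y$ be deterministic bounds for $\Gamma$ and $\norm Y$. Put
\[
S_t=1+\norm{\W0}^2+\sum_{j\le t}\alpha_j,\qquad \Theta=N(1+2\bar y^2).
\]
Let $\ell^{[t]}$ be the loss at step $t$. We claim that if $c\,\bar\Gamma(2\Theta)^{N-1}\le1$, then almost surely, for all $t$,
\begin{equation}\label{eq:apriori}
V(\W t)+N\sum_{j\le t}\alpha_j\ell^{[j]}\le V(\W0)+2N\bar y^2\sum_{j\le t}\alpha_j\le\Theta S_t .
\end{equation}
Assume this at time $t-1$. By \eqref{eq:growth} and \eqref{eq:step},
\[
V(\dl t)\le N\alpha_t^2\bar\Gamma\ell^{[t]}(2\Theta S_t)^{N-1}\le N\alpha_t\ell^{[t]} .
\]
Now \eqref{eq:V} and \eqref{eq:polar} give $V(\W t)\le V(\W{t-1})-N\alpha_t\ell^{[t]}+2N\bar y^2\alpha_t$, which proves the claim.

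Write $\alpha_j=\sum_{t\ge j}(\alpha_t-\alpha_{t+1})$, a sum of nonnegative terms. Exchanging sums and using \eqref{eq:apriori},
\[
\sum_{j>s}\alpha_j^2\ell^{[j]}\le\Theta\sum_{t>s}(\alpha_t-\alpha_{t+1})S_t=\Theta\Bigl(\alpha_{s+1}S_s+\sum_{j>s}\alpha_j^2\Bigr).
\]
By \eqref{eq:step}, $\alpha_{s+1}S_s\le cS_s^{2-N}$. If $N>2$, then
\[
\sum_{j>s}\alpha_j^2\le c\sum_{j>s}(S_j-S_{j-1})S_j^{1-N}\le\frac{cS_s^{2-N}}{N-2}.
\]
If $N=2$, then $\sum_{j>s}\alpha_j^2\le c$ for large $s$ by (H4). In both cases $\sum_{j>s}\alpha_j^2\ell^{[j]}\le CcS_s^{2-N}$ for large $s$, with $C$ independent of $c$.

Apply Lemma~\ref{lem:trap} with $\rho=2\Theta S_s$. By \eqref{eq:growth},
\[
J\le\bar\Gamma(1+\Lambda\rho)^{N-1}\sum_{j>s}\alpha_j^2\ell^{[j]}\le Cc\rho .
\]
Let $\Omega_0$ be the event that the iterates are bounded. For $c$ small enough, we obtain $\Prob[\Omega_0\mid\F_s]\ge1/2$ for all large $s$. By L\'evy's zero--one law, the left side converges almost surely to the indicator of $\Omega_0$. Hence $\Prob[\Omega_0]=1$.

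\emph{Part (b).} Apply Lemma~\ref{lem:trap} with $s=0$ and $\rho=1+V(\W0)$. The event $\{t\le\tau\}$ belongs to $\F_{t-1}$, so \eqref{eq:growth} gives $\E J\le C\rho^{2N-1}\sum_t\alpha_t^2$. The stated bound follows.

\emph{Part (c).} Rule \eqref{eq:damp} gives $\eta_t^2(1+\norm{\W{t-1}}^2)^{2N-2}\le\alpha_t^2(2r_t^2)^{2N-2}$. Thus
\[
\E[\norm{\dl t}^2\mid\F_{t-1}]\le C\alpha_t^2r_t^{4N-4}(1+\norm{\W{t-1}}^2).
\]
Lemma~\ref{lem:trap} with $\rho=1+V(\W s)$ yields $1-\Prob[\Omega_0]\le C\sum_{t>s}\alpha_t^2r_t^{4N-4}$. Letting $s\to\infty$ gives $\Prob[\Omega_0]=1$. Since $r_t\to\infty$, we have $\eta_t=\alpha_t$ eventually on $\Omega_0$.

\subsection{Convergence of bounded iterates}

We use four published results. For the first two, let $\G$ be locally bounded, with closed graph and nonempty convex values. Let $x_t=x_{t-1}-\eta_t(g_t+\zeta_t)$ be a bounded sequence, where $g_t\in\G(x_{t-1})$, the steps $\eta_t$ satisfy (H4), and $\sum_t\eta_t\zeta_t$ converges.
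\begin{itemize}
\item[(T1)] The limit set of $x_t$ is internally chain transitive for $\dot x\in-\G(x)$ \citep[Proposition~1.3 and Theorem~3.6]{bhs}. Their linear growth condition is met by modifying $\G$ outside a large ball.
\item[(T2)] Let $f$ be continuous and bounded below, with finitely many values on $\{x:0\in\G(x)\}$. Suppose that $f$ is nonincreasing along solutions of the inclusion, and is nonconstant along those with $0\notin\G(x(0))$. Then $f(x_t)$ converges and every limit point $x$ satisfies $0\in\G(x)$ \citep[Theorem~3.2]{ddkl}.
\item[(T3)] A locally bounded map $H$ with closed graph and nonempty values is \emph{conservative} for $f$ if, along every absolutely continuous curve $x$ and at almost every time, $(f\circ x)'=\ip{h}{\dot x}$ for all $h\in H(x)$. Backpropagation through definable locally Lipschitz functions selects from a conservative map. Finite sums and convex hulls of conservative maps are conservative. If $f$ and its conservative map $H$ are definable, then $f$ has finitely many values on $\{x:0\in H(x)\}$ \citep{bp}.
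\item[(T4)] Let $\nabla f$ be locally Lipschitz, and let $x_t=x_{t-1}-\alpha_t(\nabla f(x_{t-1})+\zeta_t)$ be adapted, with (H4). Consider the event that $x_t$ is bounded, $\E[\zeta_t\mid\F_{t-1}]=0$ eventually, and $\limsup_t\E[\norm{\zeta_t}^q\mid\F_{t-1}]<\infty$, where $q\ge2$. Almost surely on this event, $f(x_t)$ converges and $\nabla f(x_t)\to0$. If also $f$ satisfies the \L ojasiewicz gradient inequality near each critical point, $\alpha_t=\alpha t^{-\gamma}$ with $2/3<\gamma\le1$, and $q>1/(2\gamma-1)$, then $x_t$ converges \citep[Theorems~1.3 and~1.7]{dk}.
\end{itemize}

Let $\eta_t$ be the step size actually used. Stop the martingale $\sum_t\eta_t(\Delta^{[t]}-g(\W{t-1}))$ when the iterates leave a ball. By \eqref{eq:growth}, the stopped martingale is bounded in $L^2$. So the series converges almost surely on $\Omega_0$. On this event $\eta_t=\alpha_t$ eventually and $\dl t\to0$. The limit set is therefore compact and connected, and (T1) proves (i).

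Suppose that $(F,X,Y)$ has finite support. Then $\D$, $g$ and $\G$ are definable in the real exponential field. By (T3), $g$ selects from a conservative map for $\D$ with convex values. That map contains $\G$, so $\G$ is conservative too. Along solutions of $\dot W\in-\G(W)$, the derivative of $\D$ is thus $-\norm{\dot W}^2$ almost everywhere. A solution starting at a nonstationary point is nonconstant. Now (T2) and (T3) give (ii).

If $k\ge2$ or $\sigma$ is linear, then $\sigma'$ is locally Lipschitz with a polynomially growing constant. By (H2) and dominated convergence, $g=\nabla\D$ is locally Lipschitz. Apply (T4) with $\zeta_t=-\dl t/\alpha_t-g(\W{t-1})$ and $q=2$ to obtain (ii).

For (iii), $\E\norm Y^4<\infty$ and H\"older's inequality allow $q=3>1/(2\gamma-1)$. Semialgebraic $C^1$ functions satisfy the \L ojasiewicz inequality \citep{kurdyka}, so (T4) applies again. \qed

\section{Proof of Proposition \ref{prop:converse}(b)}\label{app:converse}

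In each example the data points are equally likely.

\subsection{A criterion for divergence}

\begin{lemma}\label{lem:escape}
Let $(F,X,Y)$ have finite support. Let $\mathcal R$ be an open set of weights, let $d>0$, and let $h_1,\dots,h_m$, $m\ge0$, be polynomials of degree at most two. Put
\[
\mathcal T=\{W\in\mathcal R:\D(W)\le d,\ h_i(W)\ge0\text{ for all }i\}.
\]
Assume the following.
\begin{itemize}
\item[(E1)] On $\mathcal R$, for each outcome of $(F,X,Y)$, we have $\Delta=\nabla\ell$ and $\ip{\nabla h_i}{\Delta}=0$. Both $\norm\Delta$ and the local Lipschitz constant of $\Delta$ are bounded by a polynomial in $\norm W$.
\item[(E2)] $\mathcal T$ is closed in the whole weight space, and $\nabla\D\ne0$ on $\mathcal T$.
\item[(E3)] On $\mathcal T$, $1/\mathrm{dist}(W,\mathcal R^c)$ is bounded by a polynomial in $\norm W$.
\end{itemize}
If $\W0\in\mathcal R$ satisfies the inequalities defining $\mathcal T$ strictly and $\alpha_t=\alpha/t$, then $\Prob[\norm{\W t}\to\infty]\ge1-O(\alpha)$.
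\end{lemma}

The admissible initializations form an open set. If $\mathcal R$ and $\mathcal T$ are semialgebraic, then (E3) follows from (E2). Indeed, a continuous semialgebraic function on a closed semialgebraic set grows at most polynomially \citep[Proposition~2.6.2]{bcr}.

\begin{proof}
Constants may now depend on $\W0$ and $\mathcal T$. Let $\alpha\le1$ and
\[
\rho_t=\norm{\W0}+1+\sqrt{d(1+\log(t+1))}.
\]
Let $\tau$ be the first $t$ with $\W t\notin\mathcal T$ or $\norm{\W t}>\rho_t$. For $t\le\tau$, $\norm{\dl t}$ is at most $\alpha/t$ times a polynomial in $\rho_t$. By (E3), if $\alpha$ is small, all these steps are shorter than $1$ and their segments lie in $\mathcal R$.

Write $g_j=\nabla\D(\W{j-1})$. Every polynomial in $\rho_t$ is summable against $t^{-2}$. So (E1) and Taylor's formula give, for $t\le\tau$,
\begin{gather*}
\W t=\W0-\sum_{j\le t}\alpha_jg_j+M^{[t]},\qquad h_i(\W t)\ge h_i(\W0)-C\alpha^2,\\
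\D(\W t)+\sum_{j\le t}\alpha_j\norm{g_j}^2\le\D(\W0)+\widetilde M^{[t]}+C\alpha^2 .
\end{gather*}
Here $M$ and $\widetilde M$ are martingales stopped at $\tau$, with increments $\alpha_j(g_j-\Delta^{[j]})$ and $\alpha_j\ip{g_j}{g_j-\Delta^{[j]}}$. Their second moments are at most $C\alpha^2$. With probability $1-O(\alpha)$, both converge and remain at most $\sqrt\alpha$ in norm.

On this event, for small $\alpha$ and all $t\le\tau$, we have $\W t\in\mathcal T$ and $\sum_{j\le t}\alpha_j\norm{g_j}^2\le d$. The Cauchy--Schwarz inequality then gives $\norm{\W t}\le\rho_t$. Hence $\tau=\infty$.

Suppose that $\W{t_n}\to W^*$ with $t_n\to\infty$. Then $W^*\in\mathcal T$. Let $t_n'$ be minimal with $\sum_{t_n<j\le t_n'}\alpha_j\ge1$. The Cauchy--Schwarz inequality and the convergence of $M$ imply that $\W t\to W^*$ uniformly over $t_n\le t\le t_n'$. Therefore
\[
\sum_{t_n<j\le t_n'}\alpha_j\norm{g_j}^2\to\norm{\nabla\D(W^*)}^2>0 ,
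\]
which contradicts summability. So the iterates have no limit point.
\end{proof}

\subsection{Activations that are not homogeneous}

For nonzero $x_1,x_2\in\R$ and $w>0$, put $v(w)=(\sigma(wx_1),\sigma(wx_2))$ and $\omega=v_1v_2'-v_1'v_2$.

Suppose that $\omega(1)=0$ for all such pairs. Fix $x_1\ne0$ with $\sigma(x_1)\ne0$. Then $z\sigma'(z)=k\sigma(z)$ for all $z\ne0$, where $k=x_1\sigma'(x_1)/\sigma(x_1)$. So $\sigma$ has the form \eqref{eq:sigma} for some real $k$. Regularity forces $k$ to be a positive integer, and $\sigma$ is homogeneous.

If $\sigma$ is not homogeneous, we can therefore fix a pair with $\omega\not\equiv0$, and hence $v_1\not\equiv0$. Both functions are analytic and definable on $(0,\infty)$, so they have finitely many zeros. On some $[w_0,\infty)$ with $w_0>0$, the angle $\phi=\arctan(v_2/v_1)$ has $\phi'=\omega/\norm v^2\ne0$. It tends strictly monotonically to a limit $\phi_\infty$. Enlarge $w_0$ so that $|\phi-\phi_\infty|<\pi/2$ on this interval.

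Take one hidden node with incoming weight $w$ and outgoing weight $u$. Take the inputs $x_1,x_2$ and the label vector $y=(\cos\phi_\infty,\sin\phi_\infty)$. Then
\[
\D=\frac{1-p}2+\frac p2\norm{uv(w)-y}^2,\qquad \min_u\norm{uv(w)-y}^2=\sin^2(\phi(w)-\phi_\infty)=:e(w).
\]
The function $e$ takes values in $(0,1)$ and is strictly decreasing. Let
\[
\mathcal R=\{w>w_0\},\qquad \mathcal T=\{(w,u)\in\mathcal R:\norm{uv(w)-y}^2\le e(w_0+1)\}.
\]
Then $\mathcal T\subset\{w\ge w_0+1\}$, so $\mathcal T$ is closed and (E3) holds. Some points satisfy the inequality strictly, and regularity gives (E1).

On $\mathcal T$ we have $u\ne0$. At a zero of $\nabla\D$, the nonzero vector $uv-y$ would be orthogonal to both $v$ and $v'$. This is impossible because $\omega\ne0$. Lemma~\ref{lem:escape} applies, for every $p\in(0,1]$.

\medskip
In the two remaining cases $\sigma$ is homogeneous, and $k$ is an integer by regularity. Replacing $\sigma(z)$ by $\pm\sigma(\pm z)$ amounts to changing the signs of some weights. In a fully connected network without biases, multiplying $\sigma$ by a positive constant multiplies $\Psi$ by a constant, which can be absorbed into the labels and $\alpha$. We may thus assume $a=1$.

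\subsection{ReLU and its powers with $p<1$}

Let $\sigma(z)=\max\{z,0\}^k$, $\kappa=k^2$ and $y=2^\kappa+1$. Take the three weight matrices
\[
\begin{pmatrix}-w_1&w_2\\ w_3&w_4\end{pmatrix},\qquad
\begin{pmatrix}w_5&-w_6\\ -w_7&w_8\end{pmatrix},\qquad
\begin{pmatrix}-w_9&w_{10}\end{pmatrix},
\]
in order from input to output. The inputs are $(0,1)$, $(1,0)$, $(-1,0)$, $(-1,1)$, with respective labels $-1$, $1$, $-1$, $-y$. Let $\mathcal R$ be defined by
\[
w_i>0\ \ (1\le i\le10),\qquad w_4<w_3,\qquad w_6w_4^k<w_5w_2^k,\qquad w_8w_4^k<w_7w_2^k .
\]
Put
\begin{gather*}
s_1=w_9w_5^kw_1^\kappa,\qquad s_2=w_9w_5^kw_2^\kappa,\qquad s_3=w_9(w_5w_2^k-w_6w_4^k)^k,\\
s_4=w_{10}w_8^kw_3^\kappa,\qquad s_5=w_{10}w_8^kw_4^\kappa,\qquad H=(s_1^{1/\kappa}+s_2^{1/\kappa})^\kappa .
\end{gather*}
Let $\xi_1,\xi_2$ be the filters of the first hidden layer and $\xi_3,\xi_4$ those of the second. On $\overline{\mathcal R}$, the outputs at the four inputs are
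\[
-\xi_1(1-\xi_2)\xi_3s_2-\xi_1\xi_2\xi_3s_3+(1-\xi_1)\xi_2\xi_4s_5,\qquad \xi_2\xi_4s_4,\qquad-\xi_1\xi_3s_1,\qquad-\xi_1\xi_3H .
\]
Hence $\D=\text{const}+p^2\Phi/4$ there, where
\begin{align*}
\Phi&=\varphi(s_1,s_2)+p(s_3-1)^2+(s_4-1)^2+(1-p)(s_5^2+2s_5),\\
\varphi&=(s_1-1)^2+(1-p)(s_2-1)^2+(H-y)^2 .
\end{align*}

Every minimizer of the coercive function $\varphi$ on $[0,\infty)^2$ has $s_1,s_2>1$. Indeed, if $H\ge y$, then some variable exceeds $1$, and lowering it slightly decreases $\varphi$. So $H<y$ at a minimizer. Slightly raising a variable that is at most $1$ would then decrease $\varphi$.

By compactness, there are $\varepsilon>0$ and $M>1$ such that $W\in\overline{\mathcal R}$ and $\Phi\le\min\varphi+\varepsilon$ imply
\begin{equation}\label{eq:srange}
1<s_1,s_2\le M,\qquad 0<s_3<s_2,\qquad s_5<\tfrac12<s_4 .
\end{equation}
Define $\mathcal T\subset\mathcal R$ by $\Phi\le\min\varphi+\varepsilon$ and the nonnegativity of
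\[
h_1=w_7-1,\qquad h_2=w_1^2+w_2^2-kw_5^2-1-M^2,\qquad h_3=kw_{10}^2-w_8^2-k .
\]

\emph{Condition (E1).} On $\mathcal R$, each loss is a polynomial in $W$. A hidden preactivation vanishes only in the second hidden layer, when both filtered activations entering it are locally zero. The value of $\sigma'(0)$ then plays no role, so $\Delta=\nabla\ell$. No output depends on $w_7$. This fact and \eqref{eq:balance} give $\ip{\nabla h_i}{\Delta}=0$.

\emph{The set $\mathcal T$ is closed.} Let $W\in\overline{\mathcal T}$. By \eqref{eq:srange} and $h_1\ge0$, all $w_i$ are positive; for $w_4$ and $w_6$ this uses $s_3<s_2$. Next, $s_5<s_4$ gives $w_4<w_3$, and $s_3>0$ gives $w_6w_4^k<w_5w_2^k$. Since $w_1/w_2=(s_1/s_2)^{1/\kappa}\le M$, the inequality $h_2\ge0$ gives $w_2\ge1$. Also $h_3\ge0$ gives $w_{10}\ge1$. Therefore
\[
w_8w_4^k=(s_5/w_{10})^{1/k}<1\le w_7w_2^k ,
\]
and $W\in\mathcal R$.

\emph{The gradient does not vanish.} Replace $(w_4,w_6)$ by $(\lambda w_4,\lambda^{-k}w_6)$. This fixes $s_1,\dots,s_4$ and multiplies $s_5>0$ by $\lambda^\kappa$. The derivative of $\Phi$ at $\lambda=1$ is positive.

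\emph{There is an admissible initialization.} Let $(s_1,s_2)$ minimize $\varphi$. Take
\[
w_1=s_1^{1/\kappa},\quad w_2=s_2^{1/\kappa},\quad w_3=w_5=w_8=w_9=w_{10}=1,\quad w_6=(w_2^k-1)/w_4^k,
\]
with $w_4>0$ small. Then $s_3=s_4=1$ and $\Phi<\min\varphi+\varepsilon$. Rescaling a hidden node multiplies its incoming weights by $\lambda$ and its outgoing weights by $\lambda^{-k}$, and preserves every $s_i$. Rescale the first node of layer $1$ with $\lambda$ large and the second node of layer $2$ with $\lambda$ small, so that $h_2,h_3>0$. Finally take $w_7$ large.

Both $\mathcal R$ and $\mathcal T$ are semialgebraic, so Lemma~\ref{lem:escape} applies.

\subsection{Nonlinear homogeneous activations with $p=1$}

As in the examples of \citet{lmq}, two hidden nodes merge while their outgoing weights cancel. Take three inputs, two hidden nodes and two outputs. The input $(0,0,1)$ has label $(1,0)$. The four \emph{planar} inputs $(x_1,x_2,0)$, with $x_1\in\{1,2\}$ and $x_2\in\{-1,1\}$, have labels $(0,\sigma(x_1)-\sigma(x_2))$. For the weight matrices
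\begin{equation}\label{eq:merge}
\begin{pmatrix}\varepsilon&0&1\\0&\varepsilon&1\end{pmatrix},\qquad
\begin{pmatrix}1&0\\ \varepsilon^{-k}&-\varepsilon^{-k}\end{pmatrix},
\end{equation}
we have $\D\to0$ as $\varepsilon\downarrow0$.

We will find an open semialgebraic set $\mathcal R$ that contains these weights, on which (E1) holds and $\D>0$, and for which $\mathcal T=\mathcal R\cap\{\D\le d\}$ is closed when $d$ is small. A semialgebraic $C^1$ function has finitely many critical values. Taking $d$ below all critical values of $\D|_{\mathcal R}$, we can then apply Lemma~\ref{lem:escape}.

\emph{The case $k\ge2$.} Let $\mathcal R$ be the whole space. Only $\D>0$ needs proof. The two coordinates of the labels are linearly independent vectors in $\R^5$. In an exact fit, the two vectors of hidden activations would span the same plane. One hidden node would then satisfy
\[
\sigma(w_1x_1+w_2x_2)=\mu(\sigma(x_1)-\sigma(x_2))
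\]
on the planar inputs, with $\mu\ne0$.

If $b\ne0$, the point $(1,1)$ gives $w_2=-w_1$. The points $(2,1)$, $(1,-1)$ and $(2,-1)$ then give
\[
\sigma(w_1)=\mu(2^k-1),\qquad 2^k\sigma(w_1)=\mu(1-b),\qquad 3^k\sigma(w_1)=\mu(2^k-b).
\]
These imply $3^k-2^k=1$, which is false. If $b=0$, the points $(1,-1)$ and $(2,-1)$ give $\mu>0$ and $(w_1,w_2)=(\mu^{1/k},0)$. The equation then fails at $(2,1)$.

\emph{The case $k=1$.} The slope of $\sigma$ is $1$ on the right and $\beta=-b\ne1$ on the left. Let $\mathcal R$ be the set on which all ten preactivations are nonzero and have the same signs as for \eqref{eq:merge}. Each loss is a polynomial on $\mathcal R$, so (E1) holds.

Write row $i$ of the first matrix as $(u_i,z_i)\in\R^2\times\R$, and the second matrix as $(c_{ji})$. On $\overline{\mathcal R}$, output $j$ at a planar input $x$ is
\[
\ip{c_{j1}u_1+c_{j2}u_2}{x}\quad(x_2=1),\qquad \ip{c_{j1}u_1+\beta c_{j2}u_2}{x}\quad(x_2=-1).
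\]
These four values are an injective linear function of $(c_{j1}u_1,c_{j2}u_2)$. So $\D\le d$ implies
\[
c_{1i}u_i=O(\sqrt d),\qquad c_{21}u_1=(1,0)+O(\sqrt d),\qquad c_{22}u_2=(0,-1)+O(\sqrt d).
\]
For small $d$, no planar preactivation vanishes, and $|c_{1i}|\le C\sqrt d\,|c_{2i}|$. The remaining data point gives
\[
c_{11}z_1+c_{12}z_2=1+O(\sqrt d),\qquad c_{21}z_1+c_{22}z_2=O(\sqrt d).
\]
If $z_1$ or $z_2$ vanished, the first left side would be $O(d)$, a contradiction. Thus $\overline{\mathcal R}\cap\{\D\le d\}\subset\mathcal R$, and $\mathcal T$ is closed. Finally, $\D=0$ would force $c_{11}=c_{12}=0$, which contradicts the first equation. So $\D>0$ on $\mathcal R$.

The three constructions cover all cases of Proposition~\ref{prop:converse}(b). \qed

\end{document}
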